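# Partial Monitoring with Prior Information: Near-Optimal Regret for Every Prior Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial monitoring, a learner repeatedly picks one of $N$ actions against one of $M$ hidden outcomes, and sees one of at most $m$ symbols in place of its loss. Vanchinathan, Bartók and Krause gave the learner an ellipsoid containing the outcome distribution. For locally observable games they bounded the regret over $T$ rounds by $C\sqrt{TN\log(MT)}$, with a problem-dependent $C$. We determine how much such a prior is worth. If $\lambda_1\ge\lambda_2\ge\cdots$ are the squared semi-axes of the ellipsoid, we achieve regret

$$\min_d\Big\{N^{o(1)}\,m\sqrt{dT}+20\,T\sqrt{M\lambda_{d+1}}\Big\}.$$

The dimension of the prior thus replaces the number of actions, and no problem-dependent constant remains. With an arbitrary prior we also achieve $O(m\sqrt{NT})$, without logarithmic factors. For every spectrum, a lower bound matches the better of the two guarantees up to the factor $N^{o(1)}$. For an uninformative prior it matches up to a universal constant.

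## 1 Introduction

*Partial monitoring* is a repeated game in which what the learner pays is separated from what it sees. Each round, the learner's action and the opponent's outcome determine a loss, which stays hidden, and a feedback symbol, which is revealed. The learner wants small *regret*: its total loss should be close to that of the best single action.

Bandit problems are the special case where the symbol is the loss. There the optimal regret is of order $\sqrt{NT}$ [12]. If the mean losses are known to lie in a $d$-dimensional subspace, then $d$ replaces $N$, up to a logarithm.

*Locally observable* games are far more general. They promise only that two actions with adjacent regions of optimality can be compared by playing those two actions. Any other pair must be compared along a chain of neighbors. The chain can be long and each link adds error, even when the prior is one-dimensional. We show that these errors can be kept from accumulating.

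**Related work** The study of finite games goes back to Piccolboni and Schindelhauer [16]. Bartók et al. [2] identified local observability as the condition for regret of order $\sqrt T$. Vanchinathan et al. [1] introduced ellipsoidal priors and the algorithm BPM. Their bound has a constant depending on the norms of the vectors that witness local observability, and it does not quantify the gain from a good prior.

The best explicit bound we know for all non-degenerate locally observable games is $O(mN^{3/2}\sqrt{T\log N})$, due to Lattimore and Szepesvári [4, 5]. The factor $mN^{3/2}$ persists in later best-of-both-worlds results [6]. In [3], Lattimore and Szepesvári obtain a better dependence on $N$ for a subclass of games, and show that linear dependence on $m$ is necessary.

Kirschner et al. [7] allow convex parameter sets, and Di Gennaro et al. [8] treat adversarial linear games. Their bounds exploit dimension but contain game-dependent alignment constants. Balagopalan et al. [9] reduce contextual games to regression, using a coverage coefficient defined on pairs of outcome distributions.

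**Our contributions** We prove a regret bound governed by the spectrum of the prior, with subpolynomial dependence on $N$. We also prove a bound of $O(m\sqrt{NT})$ for arbitrary priors, and a lower bound for every spectrum. The upper bounds allow an adaptive opponent.

The main new ingredient is a geometric inequality, Lemma 1. The algorithm is *exploration by optimization* [5, 10], restricted to the prior. Its analysis uses the information ratio [11, 4], the square-root entropy of [12, 4], and Maurey's idea of averaging independent copies. The proof of Lemma 1 draws on randomly perturbed shadow paths on polytopes, as in [14]. Its dimension count was inspired by the argument of Colding and Minicozzi for harmonic functions [15].

## 2 Problem setup

We use the model of [1]. A game consists of a *loss matrix* $L\in[0,1]^{N\times M}$, with $N\ge2$, and an $N\times M$ *feedback table* $H$ with at most $m$ distinct symbols in each row. Other loss ranges are handled by rescaling. Let $\ell_c\in\mathbb R^M$ be row $c$ of $L$, and let $\Delta_M$ be the probability simplex in $\mathbb R^M$. For $p\in\mathbb R^M$ define the optimal loss and the *gap* of action $c$:

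$$\phi(p)=\min_c\ell_c^\top p,\qquad g_c(p)=\ell_c^\top p-\phi(p).$$

The next three definitions come from [2].

**Definition 1** (Cells and neighbors)**.** *The cell of action $c$ is $\mathcal C_c=\{p\in\Delta_M:g_c(p)=0\}$. Actions $a$ and $b$ are neighbors if $\mathcal C_a\cap\mathcal C_b$ has dimension $M-2$.*

As in [1], games are non-degenerate: loss vectors are distinct, and every nonempty cell has dimension $M-1$.

**Definition 2** (Signal matrix)**.** *The matrix $S_c$ has one row for each symbol $k$ in row $c$ of $H$, with entries $S_c[k,o]=\mathbb I(H[c,o]=k)$.*

**Definition 3** (Local observability)**.** *A game is locally observable if $\ell_a-\ell_b\in\operatorname{Im}S_a^\top+\operatorname{Im}S_b^\top$ for all neighbors $a,b$.*

The *prior* is a point $p_0\in\Delta_M$ and a positive semidefinite matrix $\Sigma_0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_M$. We set $\lambda_{M+1}=0$ and

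$$\Theta=\Delta_M\cap\{p_0+\Sigma_0^{1/2}v:\|v\|_2\le1\}.$$

In round $t$ the opponent picks $p_t\in\Theta$, possibly depending on the past, and draws the outcome from it. The learner simultaneously picks an action $I_t$. The expected regret is

$$R_T=\max_a\ \mathbb E\sum_{t=1}^T(\ell_{I_t}-\ell_a)^\top p_t .$$

A constant $p_t$ gives the stochastic opponent of [1]. The case $\Theta=\Delta_M$ includes adversarial outcomes.

## 3 Exploration by optimization within the prior

The algorithm keeps a score vector $w_t\in\mathbb R^N$. One convex program per round determines both the action distribution and the score update.

---

**Algorithm 1**

**input:** $L,H,p_0,\Sigma_0,T$, an entropy $\mathcal H$, a learning rate $\eta>0$

**initialization:** $w_1=0$

**for** $t=1$ **to** $T$ **do**

1. Minimize (1) with $w=w_t$, to accuracy $1/T$, obtaining $(\pi,\hat w)$.
2. Draw $I_t\sim\pi$ and observe a symbol $k$.
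3. Set $w_{t+1}=w_t+\hat w_{I_tk}/\pi_{I_t}$.

---

### 3.1 Update rule

We use either the Shannon entropy $\mathcal H(\alpha)=-\sum_a\alpha_a\log\alpha_a$ or the Tsallis entropy $\mathcal H(\alpha)=\sum_a\sqrt{\alpha_a}-1$. Both are concave and vanish at the vertices of $\Delta_N$. Define

$$\Psi(w)=\max_{\alpha\in\Delta_N}\{\alpha^\top w+\mathcal H(\alpha)\},\qquad \Phi_a(w)=\Psi(w)-w_a\ge0 .$$

An update is specified by a vector $\hat w_{ck}\in\mathbb R^N$ for each action $c$ and symbol $k$. Its purpose is to make the potential $\Phi_a$ fall whenever the learner incurs regret against $a$.

### 3.2 Selection rule

The learner minimizes, over $\hat w$ and strictly positive $\pi\in\Delta_N$,

$$\max_{a,\ p\in\Theta}\ \sum_c\pi_c\Big[(\ell_c-\ell_a)^\top p+\frac1\eta\sum_k(S_cp)_k\Big(\Phi_a\big(w+\tfrac{\hat w_{ck}}{\pi_c}\big)-\Phi_a(w)\Big)\Big].\tag{1}$$

The objective is convex, because perspectives of convex functions are convex. It has at most $N+mN^2$ variables. For each $a$, the inner problem maximizes a linear function over $\Theta$.

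## 4 Analysis

Throughout, $C$ denotes universal constants.

**Theorem 1.** *Consider any locally observable game and any prior. With a suitable learning rate, Algorithm 1 has the following guarantees.*

*(a) With the Shannon entropy, for any chosen $d\in\{1,\dots,M\}$,*

$$R_T\le e^{C(\log N)^{2/3}}\,m\sqrt{dT}+20\,T\sqrt{M\lambda_{d+1}}.$$

*(b) With the Tsallis entropy,*

$$R_T\le C\,m\sqrt{NT}.$$

The bound in (a) is also attainable for $d=0$. Always playing an action optimal for $p_0$ costs at most $\|p_t-p_0\|_1\le\sqrt{M\lambda_1}$ per round.

For example, suppose the outcome distribution is an unknown mixture of $d+1$ known distributions. It then lies in an ellipsoid of rank at most $d$, and the regret is at most $N^{o(1)}m\sqrt{dT}$, whatever the number of outcomes. Without any prior, part (b) improves the bound of [4, 5] by a factor of order $N\sqrt{\log N}$.

Both parts rest on the following lemma. We measure how well action $c$ detects a direction $u\in\mathbb R^M$ by

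$$\sigma_c(u)=\min\{\|u\|_1,\ m\|S_cu\|_1\}.$$

**Lemma 1.** *In a locally observable game, for every integer $r\ge2$ and all nonnegative $p,q\in\mathbb R^M$, there is a distribution $\varpi\in\Delta_N$ with*

$$\sum_c\varpi_c\big(g_c(p)+g_c(q)\big)\le K_r\sum_c\varpi_c^{1-1/r}\sigma_c(q-p),\qquad K_r=e^{Cr^2}.$$

Chaining along neighbors charges the sum of the $\sigma_c$ on the chain. Lemma 1 charges only their $r$-norm, for arbitrarily large $r$.

The proofs are in the supplementary material. To prove Lemma 1 we zoom in on the polytope spanned by the loss vectors. At each scale, either a small perturbation of the outcome distribution removes almost all informative actions from contention, or only boundedly many directions matter. In the second case, Gaussian noise controls those directions at all finer scales. The zoom ends on an edge, where local observability applies. A regression on the leading axes of the ellipsoid then gives (a), and a fourth-moment estimate gives (b).

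## 5 Hard games

The two guarantees of Theorem 1 suggest the rate

$$\mathcal R_T=\min\Big\{m\sqrt{NT},\ \min_{0\le d\le M}\big(m\sqrt{dT}+T\sqrt{M\lambda_{d+1}}\big)\Big\}.$$

To show that it is necessary, we use a bandit whose observations are shifted by a common hidden offset. For $N,m\ge2$, the $M=(m-1)2^N$ outcomes are the pairs $(k,b)\in\{1,\dots,m-1\}\times\{0,1\}^N$, and

$$L[c,(k,b)]=b_c,\qquad H[c,(k,b)]=k+b_c .$$

Each action is uniquely optimal for some outcome, so the game is non-degenerate. The loss difference of two actions equals the difference of their symbols, so the game is locally observable.

**Theorem 2.** *In this game, for every $\lambda_1\ge\dots\ge\lambda_M\ge0$ there is a prior with these eigenvalues such that, for every $T$ and every algorithm, some iid opponent in $\Theta$ forces*

$$R_T\ge\tfrac1{192}\min\{T,\mathcal R_T\}.$$

When all eigenvalues are large, $\mathcal R_T=m\sqrt{NT}$. So without a prior, the worst-case minimax regret over games with $N$ actions and $m$ symbols is $\min\{T,m\sqrt{NT}\}$, up to universal constants.

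## 6 Conclusions and future work

In the worst case over locally observable games, the value of an ellipsoidal prior is determined by its spectrum, up to a factor $e^{C(\log N)^{2/3}}$. We do not know whether this factor can be made polylogarithmic. The hard games have exponentially many outcomes, so better bounds may hold for small $M$.

Our results concern rates. The universal constants are very large, and each round requires solving a convex program. It is open whether an update as cheap as that of BPM can attain the same rates.

# Supplementary material

## A Proof of Theorem 1

Sections A.1–A.4 prove Lemma 1, and Sections A.5–A.6 derive the regret bounds. Absolute values, products, square roots and inequalities of vectors are coordinatewise. We write $y(x)=y^\top x$.

### A.1 What local observability provides

Local observability enters only through the next lemma. It is a dual form of the bound on estimation vectors in [5, Lemma 20].

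**Lemma 2.** *For neighbors $a,b$ and $u\in\mathbb R^M$, there is $y\in\mathbb R^M$ with*

$$|y|\le|u|,\qquad \|y\|_1\le\sigma_a(u)+\sigma_b(u),\qquad y(\ell_a-\ell_b)=u(\ell_a-\ell_b).$$

*Proof.* Form a bipartite multigraph with the symbols of $a$ on one side and those of $b$ on the other. Outcome $o$ is an arc from $H[a,o]$ to $H[b,o]$ carrying signed flow $u_o$. The net outflows are $S_au$ and $-S_bu$.

Decompose this flow, without cancellation, into cycles and simple source-to-sink paths. Let $y$ be the sum of the paths. Then $|y|\le|u|$, $S_ay=S_au$ and $S_by=S_bu$. Local observability gives the claimed equality.

The paths have total value $\frac12(\|S_au\|_1+\|S_bu\|_1)$, and each has fewer than $2m$ arcs. Hence

$$\|y\|_1\le\min\{\|u\|_1,\ m\|S_au\|_1+m\|S_bu\|_1\}\le\sigma_a(u)+\sigma_b(u).\qquad\square$$

### A.2 Windows

Fix $u$ and $r$, write $\sigma_c=\sigma_c(u)$, and set

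$$c_0=2\cdot10^5,\qquad \theta=\frac1{20c_0^{4r}},\qquad Q=\theta^{-8r-1}.$$

Let $P=\operatorname{conv}\{\ell_1,\dots,\ell_N\}$, and identify its vertices with actions. Call $u(x)$ the *level* of $x\in P$. For $z\in\mathbb R^M$ put

$$f_z(s)=\min\{z(x):x\in P,\ u(x)=s\},\qquad \delta_z(x)=z(x)-f_z(u(x))\ge0 .$$

The function $f_z$ is convex and piecewise linear. We call $\delta_z(x)$ the *depth* of $x$. Until Section A.5, the letter $t$ denotes a length.

Consider a vector $z$, numbers $t,D>0$, and an interval $U=[h-t,h+t]\subseteq u(P)$. Its *core* is $U^\circ=[h-t/2,h+t/2]$. Fix points $x^-,x^0,x^+$ of depth zero at levels $h-t,h,h+t$, and define

$$\xi=\frac{x^+-x^-}{2t},\qquad \bar y(x)=y(x-x^0)-(u(x)-h)\,y(\xi),\qquad \rho(y)=\max_{x\in P,\ u(x)=h}\frac{|\bar y(x)|}{\delta_z(x)+D}.$$

Let $\bar f_y(s)$ be the minimum of $\bar y$ at level $s$. It differs from $f_y$ by an affine function.

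**Definition 4** (Window)**.** *These data, together with a norm $\|\cdot\|$ on $\mathbb R^M$, form a window $W$ if*

$$f_z(h-t)+f_z(h+t)-2f_z(h)\le D/10\qquad\text{and}\qquad \|y\|\ge1000\rho(y)\ \text{ for all }y.$$

*A point of $P$ with level in $U$ is visible if $\delta_{z+y}$ vanishes at it for some $\|y\|\le1$. An edge of $P$ is visible if $\delta_{z+y}$ vanishes on the whole edge for some $\|y\|\le1$. The weight $\omega(W)$ is the sum of $\sigma_c^r$ over the visible vertices $c$.*

We record four estimates. They hold for all $y$ and all $x\in P$ with level in $U$.

Every $\bar y$ takes the same value at $x^-$, at $x^+$ and at their midpoint. The midpoint has level $h$ and depth at most $D/20$. Thus the convex function $\bar f_z$ vanishes at $h$ and is at most $D/20$ at $h\pm t$. This gives

$$|\bar f_z|\le D/20\ \text{ on }U,\qquad |\bar y(x^\pm)|\le1.05\,\rho(y)D.\tag{2}$$

Suppose $u(x)=h+\gamma t$ with $0\le\gamma\le1$; the other side is symmetric. The point $\hat x=(x+\gamma x^-)/(1+\gamma)$ has level $h$. By (2),

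$$(1+\gamma)\delta_z(\hat x)=\bar z(x)+\gamma\bar z(x^-)\le\delta_z(x)+D/10.$$

Since $\bar y(x)=(1+\gamma)\bar y(\hat x)-\gamma\bar y(x^-)$, we obtain

$$|\bar y(x)|\le4\rho(y)\big(\delta_z(x)+D\big)\le\tfrac1{250}\|y\|\big(\delta_z(x)+D\big).\tag{3}$$

Minimizing $\bar z+\bar y$ at each level with the help of (3) yields

$$\|y\|\le1\ \Longrightarrow\ |\bar f_{z+y}-\bar f_z|\le\tfrac D{250}\ \text{ on }U,\qquad \delta_z(x)\le2\delta_{z+y}(x)+\tfrac D{100}.\tag{4}$$

In particular, visible points have depth at most $D/100$. So by (3), any two visible points $x,x'$ satisfy

$$|y(x'-x)-u(x'-x)\,y(\xi)|\le D\|y\|.\tag{5}$$

A *child* of $W$ is a window $W'$, with data marked by primes, such that

$$\|z'-z\|\le\tfrac12,\quad U'\subseteq U^\circ,\quad \tfrac{\theta t}{50}\le t'\le\theta t,\quad D'=50\theta^2D,\quad \|y\|'=\max\{2\|y\|,1000\rho'(y)\}.$$

By the triangle inequality, points and edges visible in $W'$ are visible in $W$. For $x$ at level $h'$, (3) and (4) give $|y(x-x'^0)|\le9\rho(y)(\delta_{z'}(x)+D)$. Hence $\rho'\le9(D/D')\rho$, and

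$$\|y\|'\le\theta^{-2}\|y\|.\tag{6}$$

### A.3 Refining a window

For a Gaussian vector, a well-chosen child improves the factor $\theta^{-2}$ in (6) to order $\theta^{-1}$.

**Lemma 3.** *Let $W$ be a window and $G$ a centered Gaussian vector with $\mathbb E\|G\|\le1$. There is a child $W'$ with*

$$\|z'-z\|\le\tfrac14,\qquad t'=\theta t,\qquad \omega(W')\le20\theta\,\omega(W),\qquad \mathbb E\|G\|'\le10^5/\theta .$$

*Proof.* Split $U^\circ$ into $1/(2\theta)$ closed intervals of half-width $\theta t$. Choose one uniformly, and call it $U'$, with center $h'$. Let $Z_j$ be $\theta/20$ times a sum of $j$ independent copies of $G$. Then $\mathbb E\|Z_j\|\le1/20$ for $j\le\theta^{-2}$. Independently of $U'$, choose $j$ uniformly from $\{0,\dots,\theta^{-2}-1\}$ and put $z'=z+Z_j$. Define

$$E=\{x\in P:u(x)=h',\ \delta_z(x)\le D\},\qquad F(y)=\min_{x\in E}y(x),$$

and $\psi=F(z')-\mathbb E_GF(z'+\frac\theta{20}G)$. Concavity of $F$ gives $\psi\ge0$. By Markov's inequality, each of the following events has probability at most $1/5$.

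1. *$\|z'-z\|>1/4$.* The mean is at most $1/20$.
2. *The visible vertices of $W$ with level in $U'$ have weight above $20\theta\,\omega(W)$.* Each level lies in at most two intervals, so the mean is at most $4\theta\,\omega(W)$.
3. *$\|z'-z\|\le1$, and the second difference of $f_{z'}$ on $U'$ exceeds $5\theta^2D$.* By (2) and (4), $|\bar f_{z'}|\le D/16$ on $U$. Its one-sided derivatives on $U^\circ$ therefore lie within $\pm D/(4t)$. So the second differences over all the intervals sum to at most $\theta D/2$, and their mean is at most $\theta^2D$.
4. *$\psi>5\theta^2D$.* Given $h'$, averaging over $j$ telescopes to $\mathbb E\psi=\theta^2(F(z)-\mathbb EF(z+Z))$, where $Z=Z_{\theta^{-2}}$. For a fixed $x_*\in E$, the bracket is at most $\mathbb E\max_{x\in E}|Z(x-x_*)|$. This is at most $D$ by (3).

Fix a realization avoiding all four events. Since $5\theta^2D=D'/10$, it defines a child with the first three properties.

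Let $E'=\{x\in P:u(x)=h',\ \delta_{z'}(x)\le D'\}$. By (4), $E'\subseteq E$, so $F(z')=z'(x'^0)$. Restricting the minimum in $F(z'+\frac\theta{20}G)$ to $E'$ gives

$$\tfrac\theta{20}\,\mathbb E\max_{x\in E'}G(x'^0-x)\le\psi+D'\le2D'.$$

Points of larger depth can be shrunk toward $x'^0$ into $E'$, so $\rho'(G)\le\max_{x\in E'}|G(x-x'^0)|/D'$. By the symmetry of $G$, we get $\mathbb E\rho'(G)\le80/\theta$. Thus $\mathbb E\|G\|'\le2+80000/\theta$. $\square$

The next lemma is the dichotomy described in Section 4.

**Lemma 4.** *Let $W'$ be the child from Lemma 3. If every child of $W$ has weight greater than $\omega(W)/Q$, then $\|y\|'\le32000\|y\|$ on a subspace of codimension at most $Q^2\theta^{-4}$.*

*Proof.* In this proof, bars refer to $W'$. The hypothesis implies $\omega(W)>0$. Let $\mu_c=\sigma_c^r/\omega(W)$, a distribution on the visible vertices of $W$. For such a vertex define the linear form

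$$\chi_c(y)=\frac{\bar y(\ell_c)}{\delta_{z'}(\ell_c)+D'}$$

if its level lies in $U'$, and $\chi_c=0$ otherwise. By (3), $|\chi_c(y)|\le4\rho'(y)$. We claim that

$$\rho'(y)\ge4\|y\|>0\quad\Longrightarrow\quad\mu\{c:|\chi_c(y)|\ge\rho'(y)/2\}>1/Q.\tag{7}$$

Scale $y$ so that $\rho'(y)=1$. Choose its sign so that $\bar y/(\delta_{z'}+D')$ attains $-1$ at level $h'$. Put $z''=z'+y$. Then $\|z''-z\|\le1/2$ and $\bar f_{z''}(h')=-D'$. By (2), $\bar f_{z''}(h'\pm t')\le1.1D'$.

Let $U''$ be the interval with center $h'$ and half-width $t'/50$. By convexity, $\bar f_{z''}\le-0.958D'$ on $U''$, and its second difference there is at most $0.084D'$. So $z''$ and $U''$ define a child $W''$ of $W$.

A vertex $c$ visible in $W''$ has $\delta_{z''}(\ell_c)\le D'/100$. Hence $\bar z'(\ell_c)+\bar y(\ell_c)\le-0.94D'$. By (2), $\bar y(\ell_c)\le-\delta_{z'}(\ell_c)-0.89D'$, so $|\chi_c(y)|\ge1/2$. Since $\omega(W'')>\omega(W)/Q$, claim (7) follows.

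Now let $\langle y,y'\rangle=\sum_c\mu_c\chi_c(y)\chi_c(y')$. Suppose $y_1,\dots,y_n$ are pairwise orthogonal for this form, with $\|y_i\|=1$ and $\rho'(y_i)\ge32$. By (7) and averaging, some vertex $c$ has $|\chi_c(y_i)|\ge16$ for $n'\ge n/Q$ of the indices.

Let $y$ be the sum of these $n'$ vectors, with signs making each $\chi_c(\pm y_i)$ positive. Then $\rho'(y)\ge\chi_c(y)/4\ge4n'\ge4\|y\|$. Apply (7) on the left, and orthogonality with (6) on the right:

$$\frac{4n'^2}Q\le\langle y,y\rangle\le n'\theta^{-4}.$$

Thus $n\le Q^2\theta^{-4}$. Take a maximal such family. On its orthogonal complement, $\rho'(y)\le32\|y\|$. $\square$

Iterating the two lemmas controls all directions at all scales.

**Lemma 5.** *Every window $W_0$ starts a sequence $W_0,W_1,\dots$ of successive children with the following property. There are numbers $\beta_j\in\{c_0,c_0\theta^{-2}\}$ such that, with $B_j=\beta_0\cdots\beta_{j-1}$ and $1\le\Lambda\le e^{Cr^2}$,*

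$$\omega(W_j)\le B_j^{-4r}\omega(W_0),\qquad \|y\|_l\le\Lambda\,\frac{B_l}{B_i}\,\theta^{i-l}\|y\|_i\quad\text{for all }y\text{ and }i\le l.$$

*Proof.* Set $n=16r+7$, $k=nQ^2\theta^{-4}=n\theta^{1-n}$ and $\Lambda=8k^2\theta^{-n}$. Then $(k+1)\theta^n\le2n\theta\le1/2$ and $\Lambda\le e^{Cr^2}$.

*Construction.* Along with the windows we build subspaces $Y_j$ and centered Gaussian vectors $G_j$ with $\mathbb E\|G_j\|_j\le1$, starting from $G_0=0$.

- If $W_j$ has a child of weight at most $\omega(W_j)/Q$, take it as $W_{j+1}$. Set $\beta_j=c_0\theta^{-2}$ and $Y_j=\mathbb R^M$.
- Otherwise take the child that Lemma 3 gives for $G_j$. Set $\beta_j=c_0$, and let $Y_j$ be the subspace from Lemma 4.

By (6) in the first case and by the two lemmas in the second,

$$\omega(W_{j+1})\le\beta_j^{-4r}\omega(W_j),\qquad \mathbb E\|G_j\|_{j+1}\le\frac{\beta_j}{2\theta},\qquad \|y\|_{j+1}\le\beta_j\|y\|_j\ \text{ on }Y_j .$$

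If $i=j+1-n\ge0$, let $Y^i=Y_i\cap\dots\cap Y_{i+n-1}$, which has codimension at most $k$. Give $\mathbb R^M/Y^i$ the quotient norm of $\|\cdot\|_i$. By Auerbach's lemma it has a basis of unit vectors whose coordinate functionals have norm one. Lift this basis to vectors $v^i_\nu$ with $\|v^i_\nu\|_i=1$. With fresh independent standard normals $\gamma^i_\nu$, put

$$G_{j+1}=\frac\theta{\beta_j}G_j+\frac{\theta^{2n}}{2k}\sum_\nu\gamma^i_\nu v^i_\nu ,$$

omitting the sum if $i<0$. By (6), $\|v^i_\nu\|_{j+1}\le\theta^{-2n}$. Hence $\mathbb E\|G_{j+1}\|_{j+1}\le1$, as required.

*Comparison of norms.* Write $[y]_l=\theta^l\|y\|_l/B_l$. We must show $[y]_l\le\Lambda[y]_i$. We have $[y]_{j+1}\le\theta^{-1}[y]_j$ for all $y$, and $[y]_{j+1}\le\theta[y]_j$ on $Y_j$.

For $l\ge i+n$, the coefficient of $\gamma^i_\nu v^i_\nu$ in $G_l$ is $\theta^{n+l-i}B_{i+n}/(2kB_l)$. The other terms of $G_l$ are centered and independent of $\gamma^i_\nu$. Jensen's inequality and $\mathbb E|\gamma^i_\nu|\ge1/2$ therefore give

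$$[v^i_\nu]_l\le4k\theta^{-n}[v^i_\nu]_i .$$

Now use induction on $l-i$. If $l-i<n$, the factor $\theta^{-n}\le\Lambda$ suffices. Otherwise write $y=\sum_\nu a_\nu v^i_\nu+y^0$, with $|a_\nu|\le\|y\|_i$ and $y^0\in Y^i$. Then $[y^0]_{i+n}\le\theta^n(k+1)[y]_i\le\frac12[y]_i$, and

$$[y]_l\le4k^2\theta^{-n}[y]_i+\Lambda[y^0]_{i+n}\le\Lambda[y]_i.\qquad\square$$

### A.4 Proof of Lemma 1

Adding the same small positive vector to $p$ and $q$ leaves $u=q-p$ unchanged. By continuity and the compactness of $\Delta_N$, we may therefore assume $p,q>0$. Put $z^\tau=p+\tau u$ and

$$\Gamma(x)=p(x)-\phi(p)+q(x)-\phi(q).$$

This function is affine and nonnegative on $P$, and $\Gamma(\ell_c)=g_c(p)+g_c(q)$.

**The first window.** The function $\tau\mapsto\phi(z^\tau)$ is concave and piecewise linear. Its supergradients at $\tau$ are the levels of the minimizers of $z^\tau$ over $P$. Let $\mu$ be the measure on $(0,1)$ recording its drops in slope. If $\mu=0$, some action is optimal for both $p$ and $q$, and a point mass on it proves the lemma.

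Otherwise cover $(0,1)$ by the blocks $[\kappa/2,\kappa]$ and $[1-\kappa,1-\kappa/2]$, for scales $\kappa=\frac12,\frac14,\dots$. Choose a block maximizing $\sqrt\kappa\,\mu(\text{block})$. After exchanging $p$ and $q$ if necessary, it is $[\kappa/2,\kappa]$. Call its mass $2t_0$. A block of scale $\kappa'$ then has mass at most $2t_0\sqrt{\kappa/\kappa'}$.

Let $U_0$ be the interval of all supergradients at points of the chosen block. It has length $2t_0$. Put $z_0=z^\kappa$ and $D_0=5\kappa t_0$.

Each level in $U_0$ contains a minimizer of $z^\tau=z_0-(\kappa-\tau)u$ for some $\tau\in[\kappa/2,\kappa]$. This point has depth zero, and $\kappa-\tau$ is a subgradient of $f_{z_0}$ at its level. So all chord slopes of $f_{z_0}$ on $U_0$ lie in $[0,\kappa/2]$, and the second difference is at most $D_0/10$. We obtain a window $W_0$ by setting

$$\|y\|_0=\max\Big\{1000\rho_0(y),\ \frac8\kappa|y(\xi_0)|,\ \frac8\kappa\max_o\frac{|y_o|}{p_o+q_o}\Big\}.$$

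If $x$ minimizes $z^\tau$ with $\tau\in[\kappa/2,\kappa]$, then

$$\Gamma(x)\le\int_{(0,\tau]}s\,d\mu(s)+\int_{[\tau,1)}(1-s)\,d\mu(s).$$

The interval $[\kappa/2,1/2]$ contributes at most $\sum_{\kappa'\ge\kappa}2t_0\sqrt{\kappa/\kappa'}\le7t_0$. Elsewhere the integrand is at most $\kappa'$ on a block of scale $\kappa'$, so the rest contributes at most $4t_0\sum_{\kappa'}\sqrt{\kappa\kappa'}\le7t_0$. At a fixed level, $\Gamma$ and $2\delta_{z_0}$ differ by a constant. Hence (4) gives

$$\Gamma(x)\le15t_0\qquad\text{for every }x\text{ visible in }W_0.\tag{8}$$

**A long edge.** Take the sequence from Lemma 5. Call an edge *long for $W_j$* if it is visible in $W_j$, and its range of levels meets $U_j^\circ$ without being contained in $U_j$.

Long edges exist for large $j$. Indeed, the linear piece of $f_{z_j}$ just to the right of $h_j$ corresponds to a face of $P$ of depth zero. Some edge of this face joins a vertex of level at most $h_j$ to one of level above $h_j$. This edge is long once $2t_j$ is smaller than every nonzero level difference between vertices.

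Let $j$ be the first index that has a long edge $e=[\ell_a,\ell_b]$. The edge contains two points, visible in $W_j$, whose levels differ by $t_j/2$.

**Its endpoints are neighbors.** The edge is visible in $W_0$, so $\delta_{z_0+y}=0$ on $e$ for some $\|y\|_0\le1$. Hence $e$ minimizes $z_0+y-\varsigma u$ over $P$, where $\varsigma$ is a subgradient of $f_{z_0+y}$ at a point of $U_0^\circ$.

Compare $\varsigma$ with the chords of length $t_0/2$ on both sides of that point. By (4), their slopes differ from those of $f_{z_0}$ by at most $|y(\xi_0)|+4D_0/(250t_0)\le\kappa/4$. So $\kappa-\varsigma\in[\kappa/4,5\kappa/4]$, and

$$z_0+y-\varsigma u=z^{\kappa-\varsigma}+y\ge\tfrac\kappa4(p+q)-\tfrac\kappa8(p+q)>0 .$$

The normal cone of $e$ has dimension $M-1$, and it contains a strictly positive vector. Its intersection with $\Delta_M$, which is $\mathcal C_a\cap\mathcal C_b$, therefore has dimension $M-2$.

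**Bounding $t_0$.** From now on let $y$ be the vector that Lemma 2 gives for $a,b$, and put $\sigma=\sigma_a+\sigma_b$. Since $P\subseteq[0,1]^M$, we have $|y(x-x')|\le\sigma$ for $x,x'\in P$. Consequently

$$\rho_i(y)\le\sigma/D_i,\qquad |y(\xi_i)|\le\sigma/(2t_i),\qquad t_j/2\le|u(\ell_a-\ell_b)|\le\sigma .$$

Together with $|y|\le p+q$, induction on $i$ gives

$$\|y\|_i\le1000\,\big(2^it_0+\theta^{-2i}\sigma\big)/D_0.\tag{9}$$

Let $\xi_e=(\ell_a-\ell_b)/u(\ell_a-\ell_b)$, so that $y(\xi_e)=1$. The points $x^\pm_{l+1}$ are visible in $W_l$, so (5) gives $|y(\xi_{l+1}-\xi_l)|\le D_l\|y\|_l/t_{l+1}$. The same bound with $l=j$ holds for $|y(\xi_e-\xi_j)|$, by (5) applied to the two points of $e$ above. Hence for every $i\le j$,

$$1\le\frac\sigma{t_i}+\sum_{l=i}^j\frac{D_l\|y\|_l}{t_{l+1}} .$$

Insert $D_l=(50\theta^2)^lD_0$, $t_l\ge(\theta/50)^lt_0$, Lemma 5 and (9). The first term is at most $50^j\theta^{-i}\sigma/t_0$. The sum is at most $10^5\Lambda\theta^{-1}B_j5000^j(\theta^i+\theta^{-i}\sigma/t_0)$. Since $5000^j\le B_j$,

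$$1\le\Xi\,\big(\theta^i+\theta^{-i}\sigma/t_0\big)\quad\text{for }0\le i\le j,\qquad\text{where }\Xi=c_0\Lambda\theta^{-1}B_j^2 .$$

If $\Xi\theta^j\le1/2$, take the least $i$ with $\Xi\theta^i\le1/2$. Then $\theta^{-i}<2\Xi/\theta$, so $t_0\le4\Xi^2\sigma/\theta$. Otherwise $\theta^{-j}<2\Xi$, so $t_0\le50^j\theta^{-j}t_j\le4\Xi^2\sigma$. In both cases

$$t_0\le e^{Cr^2}B_j^4\,\sigma.\tag{10}$$

**The distribution.** Suppose $j\ge1$. The edge $e$ is visible in $W_{j-1}$ and meets its core, but is not long for it. So its levels lie in $U_{j-1}$, and both endpoints are visible in $W_{j-1}$. By Lemma 5,

$$\sigma\le2\,\omega(W_{j-1})^{1/r}\le2B_{j-1}^{-4}\,\omega(W_0)^{1/r}.$$

Since $B_j\le c_0\theta^{-2}B_{j-1}$, inequality (10) gives $t_0\le e^{Cr^2}\omega(W_0)^{1/r}$. Let $\varpi_c=\sigma_c^r/\omega(W_0)$ on the vertices visible in $W_0$, and zero elsewhere. Then $\sum_c\varpi_c^{1-1/r}\sigma_c=\omega(W_0)^{1/r}$, and (8) proves the lemma.

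Suppose $j=0$. By (8), $\Gamma$ lies in $[0,15t_0]$ at two points of $e$ whose levels differ by $t_0/2$. At both endpoints of $e$ it is therefore at most $15t_0+30|u(\ell_a-\ell_b)|\le60\sigma$. A point mass on the endpoint with the larger $\sigma_c$ proves the lemma. $\square$

### A.5 From two distributions to many

Let $X$ be a finitely supported random element of $\Delta_M$ with mean $\bar p$. For $\pi\in\Delta_N$ put

$$\operatorname{gap}(\pi)=\sum_c\pi_c\,\mathbb Eg_c(X).$$

Let $\bar X_n$ and $\bar X_n'$ be independent averages of $n$ independent copies of $X$. We define random pairs $(p,q)$, each with a size $n$:

- Pair $0$ is $(\bar p,X)$, with $n=1$.
- Pair $j\ge1$ is $\big(\frac12(\bar p+\bar X_n),\frac12(\bar p+\bar X_n')\big)$, with $n=2^{j-1}$.

**Lemma 6.** *One of these pairs has the following property. For every random $\varpi\in\Delta_N$, which may depend on the samples,*

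$$\operatorname{gap}(\mathbb E\varpi)\le20\,n^{1/4}\ \mathbb E\sum_c\varpi_c\big(g_c(p)+g_c(q)\big).$$

*Proof.* Let $a_0$ be optimal for $\bar p$, and put $\Delta=\mathbb Eg_{a_0}(X)=\phi(\bar p)-\mathbb E\phi(X)$. For pair $j$ let

$$J_j=\mathbb E\min_c\big(g_c(p)+g_c(q)\big)=\mathbb E\big[2\phi(\tfrac{p+q}2)-\phi(p)-\phi(q)\big].$$

Write $\phi_n=\mathbb E\phi(\frac12(\bar p+\bar X_n))$, which tends to $\phi(\bar p)$. Then $J_0=2\phi_1-\phi(\bar p)-\mathbb E\phi(X)$, and $J_j=2\phi_{2n}-2\phi_n$ for $j\ge1$. So $\sum_jJ_j=\Delta$. Since $\sum_j2^{-j/4}<7$, some pair has $\Delta\le7\cdot2^{j/4}J_j$. Choose it, and let $J\ge J_j$ be the expectation on the right of the claim.

If $j\ge1$, then

$$g_c(\bar p)=(\ell_c-\ell_{a_0})^\top(2p-\bar X_n)\le2g_c(p)+g_{a_0}(\bar X_n),$$

and $\mathbb Eg_{a_0}(\bar X_n)\le\Delta$ by convexity. If $j=0$, then $g_c(\bar p)=g_c(p)$. In both cases

$$\operatorname{gap}(\mathbb E\varpi)=\Delta+\mathbb E\sum_c\varpi_cg_c(\bar p)\le2\Delta+2J\le16\,(2n)^{1/4}J.\qquad\square$$

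### A.6 Regret

A *belief* consists of $\alpha\in\Delta_N$ and points $p^1,\dots,p^N\in\Theta$. Let $X=p^a$ with $a\sim\alpha$, and let $\bar p=\mathbb EX$. After action $c$ shows symbol $k$, the posterior is $\alpha^{ck}_a=\alpha_a(S_cp^a)_k/(S_c\bar p)_k$; symbols of probability zero are omitted. Define

$$\mathcal I_c=\mathcal H(\alpha)-\sum_k(S_c\bar p)_k\,\mathcal H(\alpha^{ck}),\qquad \mathcal I(\pi)=\sum_c\pi_c\mathcal I_c .$$

The next lemma is the duality argument of [10], included for completeness.

**Lemma 7.** *Let $A>0$ and $B\ge0$. Suppose every belief admits $\pi\in\Delta_N$ with $\operatorname{gap}(\pi)\le A\sqrt{\mathcal I(\pi)}+B$. Then Algorithm 1 with $\eta=2\sqrt{\Psi(0)/T}/A$ satisfies*

$$R_T\le A\sqrt{T\Psi(0)}+BT+1 .$$

*Proof.* Average the expression in (1) over a belief. The result is linear in $(\alpha_ap^a)_a$, which ranges over a compact convex set. It is also continuous and convex in $(\pi,\hat w)$. By Sion's minimax theorem, we may fix the belief before choosing $(\pi,\hat w)$.

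By convex duality, $\inf_{w'}\sum_a\alpha'_a\Phi_a(w')=\mathcal H(\alpha')$ for every $\alpha'\in\Delta_N$. Apply this to each posterior, and use $\sum_a\alpha_a\Phi_a(w)\ge\mathcal H(\alpha)$. For positive $\pi$, the infimum over $\hat w$ is then at most $\operatorname{gap}(\pi)-\mathcal I(\pi)/\eta$. This is continuous in $\pi$, so the hypothesis bounds the infimum of (1) by $\eta A^2/4+B$.

Thus for each $a$ and $t$,

$$\mathbb E\Big[(\ell_{I_t}-\ell_a)^\top p_t+\frac{\Phi_a(w_{t+1})-\Phi_a(w_t)}\eta\Big]\le\frac{\eta A^2}4+B+\frac1T .$$

Sum over $t$, using $\Phi_a(0)=\Psi(0)$ and $\Phi_a\ge0$. $\square$

For the rest of the proof, fix a belief and the pair $(p,q)$ of size $n$ from Lemma 6.

**Part (a).** For the Shannon entropy, $\Psi(0)=\log N$ and $\mathcal I_c$ is a mutual information. Pinsker's inequality gives $\mathbb E\|S_c(X-\bar p)\|_1^2\le2\mathcal I_c$.

Let $\Pi$ project onto the $d$ leading eigenvectors of $\Sigma_0$. The coordinates of $\Pi(X-\bar p)$ span a space of centered random variables of dimension at most $d$. Let the random vector $\vartheta$ list an orthonormal basis of this space. Regress $X$ on it:

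$$X-\bar p=V\vartheta+\varrho,\qquad V=\mathbb E[(X-\bar p)\vartheta^\top].$$

The residual $\varrho$ is centered and satisfies $\Pi\varrho=0$. Hence

$$\mathbb E\|\varrho\|_2^2\le\mathbb E\|(\mathrm{Id}-\Pi)(X-\bar p)\|_2^2\le\mathbb E\|(\mathrm{Id}-\Pi)(X-p_0)\|_2^2\le\lambda_{d+1}.$$

For every sign vector $s$, Bessel's inequality gives $\|V^\top S_c^\top s\|_2^2\le\mathbb E(s^\top S_c(X-\bar p))^2\le2\mathcal I_c$. Therefore

$$\|S_cVv\|_1\le\|v\|_2\sqrt{2\mathcal I_c}\qquad\text{for every }v\text{ and every action }c.\tag{11}$$

Applying the regression to each sample, write $q-p=Vv+\varepsilon$. By independence,

$$\mathbb E\|v\|_2^2\le d/n,\qquad \mathbb E\|\varepsilon\|_1\le\sqrt{M\lambda_{d+1}/n}.$$

Split $\varepsilon=\varepsilon^+-\varepsilon^-$ into its positive and negative parts. Let $\varpi$ be given by Lemma 1 for the nonnegative vectors $p+\varepsilon^+$ and $q+\varepsilon^-$, whose difference is $Vv$. Each $g_c$ is $1$-Lipschitz for $\|\cdot\|_1$. So by (11),

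$$\begin{aligned}\sum_c\varpi_c\big(g_c(p)+g_c(q)\big)&\le K_r\,m\|v\|_2\sum_c\varpi_c^{1-1/r}\sqrt{2\mathcal I_c}+\|\varepsilon\|_1\\&\le K_rN^{1/r}m\|v\|_2\sqrt{2\mathcal I(\varpi)}+\|\varepsilon\|_1 .\end{aligned}$$

The last step uses the Cauchy–Schwarz inequality and $\sum_c\varpi_c^{1-2/r}\le N^{2/r}$. Take expectations and use Cauchy–Schwarz again. With $\pi=\mathbb E\varpi$, Lemma 6 gives

$$\operatorname{gap}(\pi)\le20K_rN^{1/r}m\sqrt{2d\,\mathcal I(\pi)}+20\sqrt{M\lambda_{d+1}}.$$

For $r=2+\lceil(\log N)^{1/3}\rceil$ we have $K_rN^{1/r}\le e^{C(\log N)^{2/3}}$. Lemma 7 now proves (a).

**Part (b).** For the Tsallis entropy, $\Psi(0)\le\sqrt N$. Fix an action $c$ and put $\zeta=\sqrt{S_cX}-\sqrt{S_c\bar p}$. Let $\zeta^a$ be its value at $X=p^a$. Substituting the posterior into $\mathcal H$ gives

$$2\mathcal I_c=\sum_a\sqrt{\alpha_a}\,\|\zeta^a\|_2^2\ \ge\ \big(\mathbb E\|\zeta\|_2^4\big)^{1/2}.$$

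We claim that

$$\big(\mathbb E\,\sigma_c(q-p)^4\big)^{1/4}\le5m\,n^{-1/4}\sqrt{2\mathcal I_c}.\tag{12}$$

For pair $0$ this follows from $\|S_c(X-\bar p)\|_1\le2\|\zeta\|_2$. For the other pairs, use the identity $S_c(X-\bar p)=2\sqrt{S_c\bar p}\,\zeta+\zeta^2$. Let $\zeta_i$ and $\zeta_i'$ be the copies of $\zeta$ in the two samples, and set

$$Z_1=\frac1n\sum_i(\zeta_i'-\zeta_i),\qquad Z_2=\frac1n\sum_i(\zeta_i'^2-\zeta_i^2).$$

Then $\|S_c(q-p)\|_1\le\|Z_1\|_2+\sqrt m\|Z_2\|_2$ and $\|q-p\|_1\le1$. Since $\min\{1,s\}\le\sqrt s$,

$$\sigma_c(q-p)\le m\|Z_1\|_2+m^{3/4}\|Z_2\|_2^{1/2}.$$

Both $Z_1$ and $Z_2$ are averages of independent centered vectors. Expanding their moments gives $\mathbb E\|Z_1\|_2^4\le48n^{-2}\mathbb E\|\zeta\|_2^4$ and $\mathbb E\|Z_2\|_2^2\le2n^{-1}\mathbb E\|\zeta\|_2^4$. This proves (12).

Let $\varpi$ be given by Lemma 1 for $(p,q)$ with $r=4$, and put $\pi=\mathbb E\varpi$. By Hölder's inequality, $\mathbb E[\varpi_c^{3/4}\sigma_c]\le\pi_c^{3/4}(\mathbb E\sigma_c^4)^{1/4}$. Lemma 6 and (12) then give

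$$\operatorname{gap}(\pi)\le100K_4\,m\sum_c\pi_c^{3/4}\sqrt{2\mathcal I_c}\le100K_4\,mN^{1/4}\sqrt{2\mathcal I(\pi)},$$

where the last step uses Cauchy–Schwarz and $\sum_c\sqrt{\pi_c}\le\sqrt N$. Lemma 7 proves (b). $\square$

## B Proof of Theorem 2

We use the change-of-measure argument for bandits [13]. Let $p_0$ be uniform, and define

$$\psi(k)=\frac{2\min\{k,m-k\}}m,\qquad u_a(k,b)=\frac{\psi(k)(1-2b_a)}M .$$

The vectors $u_1,\dots,u_N$ are orthogonal. Each has coordinate sum zero, $|u_a|\le p_0$ and $\|u_a\|_2^2\le1/M$. Choose $\Sigma_0$ with the given spectrum so that $u_a$ is an eigenvector for $\lambda_a$.

For $c\ne a$, summing over $b_a$ shows that $S_cu_a=0$ and $\ell_c^\top u_a=0$. The mean of $\psi$ on $\{1,\dots,m-1\}$ is at least $1/2$, so $\ell_a^\top u_a\le-1/4$. Since $\psi(0)=\psi(m)=0$, every symbol $k\in\{1,\dots,m\}$ satisfies

$$|(S_au_a)_k|=\frac{|\psi(k)-\psi(k-1)|}{2(m-1)}\le\frac2m(S_ap_0)_k .$$

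Fix $1\le d\le N$ and put $\epsilon=\frac16\min\{1,\sqrt{M\lambda_d},m\sqrt{d/T}\}$. Then $p_0\pm\epsilon u_a\in\Theta$ for all $a\le d$. Using $-\log(1+s)\le-s+s^2$ for $|s|\le1/2$, we get

$$\mathrm{KL}\big(S_ap_0\,\|\,S_a(p_0\pm\epsilon u_a)\big)\le4\epsilon^2/m^2 .$$

Under $p_0$, some action $a\le d$ has an expected number of plays $n_a\le T/d$. By the chain rule, the divergence between the laws of the history under $p_0$ and under $p_0\pm\epsilon u_a$ is at most $1/9$. By Pinsker's inequality, the expected number of plays of $a$ changes by at most $T/4$.

- If $n_a\le T/2$, use the opponent $p_0+\epsilon u_a$. All actions other than $a$ have gap at least $\epsilon/4$, and they are played at least $T/4$ times in expectation.
- Otherwise use $p_0-\epsilon u_a$. Action $a$ has gap at least $\epsilon/4$, and it is played at least $T/4$ times in expectation.

So for every $1\le d\le N$, some opponent forces

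$$R_T\ge\tfrac1{96}\min\{T,\ \mathcal L_d\},\qquad \mathcal L_d=\min\{m\sqrt{dT},\ T\sqrt{M\lambda_d}\}.$$

Let $d^*$ be the largest $d\le N$ with $m\sqrt{dT}\le T\sqrt{M\lambda_d}$. If there is none, set $d^*=0$ and $\mathcal L_0=0$. If $d^*=N$, then $\mathcal R_T\le\mathcal L_N$. Otherwise

$$\mathcal R_T\le m\sqrt{d^*T}+T\sqrt{M\lambda_{d^*+1}}=\mathcal L_{d^*}+\mathcal L_{d^*+1}.$$

In both cases $\max_d\mathcal L_d\ge\mathcal R_T/2$, which proves the theorem. $\square$
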